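\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb}
\newcommand{\E}{\mathbf{E}}
\newcommand{\tE}{\widetilde{\mathbf{E}}}
\newcommand{\SPC}{\mathtt{SPC}}
\newcommand{\ee}{\varepsilon}
\newcommand{\bmu}{\bar\mu}

\begin{document}
\title{Tight Bounds for Statistical Privacy\\ with Hidden Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Statistical privacy protects a database entry against an adversary who knows
the distributions of the other entries. Breutigam and Reischuk have bounded its
amplification by subsampling in terms of a curve that discloses which entries
were drawn. We prove the same amplification for a curve that discloses only the
index of one entry that was not drawn. The new bound holds for all queries and
product distributions. It is never larger, and it can be smaller by a factor
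exponential in the sample size.

For large databases and small $\ee$ we obtain asymptotically matching upper and
lower bounds for each individual query. They cover sampling without
replacement, Poisson sampling and sampling with replacement, the latter without
the assumptions on the query needed so far. Finally, at small sampling rates
every query has almost the same privacy curve as on a database whose entries
all follow the average distribution.
\keywords{statistical privacy \and subsampling \and privacy curve}
\end{abstract}

\section{Introduction}

If a query is answered on a random sample, an adversary faces two kinds of
uncertainty: the values of the entries, and the identity of those that were
drawn. The first kind is the subject of noiseless and distributional privacy
\cite{BBG11,BGKS13} and of \emph{statistical privacy} \cite{BR25a}. For the
latter, Breutigam and Reischuk \cite[Theorem~1]{BR25b} have shown that drawing
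$m$ of $n$ independent entries without replacement achieves the parameters
\begin{equation}\label{eq:old}
 \bigl(\ln(1+\lambda(e^\ee-1)),\ \lambda\cdot\SPC\bigr),\qquad \lambda=m/n .
\end{equation}
Their \emph{sampling privacy curve} $\SPC$ is obtained by fixing the indices in
the sample, computing the best $\delta$ for $\ee$, and averaging afterwards. To
our knowledge this is still the best bound for general queries. The subsequent
work on composition \cite{BR26} is based on the same curve.

Fixing the indices gives away most of the second kind of uncertainty. This
costs nothing if all entries have the same distribution. But the more the
adversary knows about individual entries, the closer \eqref{eq:old} can get to
the trivial value $\delta=\lambda$. This paper shows that the indices can stay
hidden, and determines how much privacy results.

For counts and histograms it is known that secrecy of the sample can protect
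even known data \cite{CM06,LQS12,LWX21}. Our bounds instead follow the behavior
of an arbitrary query on an arbitrary domain. We use the exchange of a drawn
and an undrawn index from \cite{BBG18,BR25b}, and a two-sided refinement of the
advanced joint convexity of Balle et al.~\cite{BBG18}. Our last theorem is
related to finite de Finetti theorems \cite{Sta78,DF80,HN24}, which compare a
sample with independent draws in total variation, relative entropy or
$\chi^2$-divergence. Used directly, these give an error in $\delta$ that is
polynomial in $\lambda$, whereas we need an exponentially small one. Without
sampling, replacing the entries by their average distribution can underestimate
the privacy loss by a constant factor \cite{Shv26}.

We obtain the following results:
\begin{itemize}
\item a bound that implies \eqref{eq:old}, needs no further assumption and can
 be exponentially smaller (Theorem~\ref{thm:main});
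\item matching upper and lower bounds for every single query
 (Theorem~\ref{thm:tight}), and the exact worst-case amplification for a
 completely hidden sample (Theorem~\ref{thm:exact});
\item corresponding bounds for Poisson sampling and for sampling with
 replacement, for arbitrary queries (Theorems~\ref{thm:poisson}
 and~\ref{thm:wr});
\item a reduction to identically distributed entries, whose error has the
 optimal dependence on $m$ and $n$ up to logarithms (Theorem~\ref{thm:iid}).
\end{itemize}

Section~2 fixes the notation and Section~3 introduces the new curves. The
amplification theorems are proved in Section~4 and the reduction in Section~5.
The appendix states three standard inequalities (A1)--(A3) that we use.

\section{Preliminaries}

\begin{definition}[Databases and Queries]\rm
A database consists of $n\ge2$ independent entries with distributions
$\mu_1,\dots,\mu_n$ on a measurable space $W$ with measurable singletons. A
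query $F$ is a Markov kernel from finite sequences over $W$ to a set $A$ of
answers. Thus it may include a noise mechanism.
\end{definition}

We fix a critical entry $j$ and put $J=\{1,\dots,n\}\setminus\{j\}$ and
$N=n-1$. Guarantees for the whole database follow by maximizing over $j$. The
supports of the $\mu_i$ may differ, and a point mass models an entry known to
the adversary. It is convenient to write all curves as functions of
\[ x=e^\ee-1 . \]

\begin{definition}[Privacy Curve]\rm
For a Markov kernel $R=(R_u)_{u\in W}$ from $W$ to $A$ and $x\ge-1$ let
\[ \Delta_R(x)=\sup_{v,w\in W}\ \sup_{S\subseteq A}\
   \bigl(R_v(S)-(1+x)R_w(S)\bigr), \]
where $S$ is measurable. If $R_u$ is the distribution of the answer when entry
$j$ is set to $u$, then \emph{$(\ee,\delta)$-statistical privacy} \cite{BR25a}
for this entry means $\Delta_R(e^\ee-1)\le\delta$.
\end{definition}

The curve is convex in $R$, and nonincreasing and $1$-Lipschitz in $x$. For
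$a\le0$ we read $a\Delta_R(y/a)$ as $0$. With $r^*=\sup_uR_u(S)$ and
$r_*=\inf_uR_u(S)$, for all real $a$ and $y\ge0$ we then have
\begin{equation}\label{eq:persp}
 a\,\Delta_R(y/a)=\sup_S\ \bigl(a(r^*-r_*)-y\,r_*\bigr).
\end{equation}
This expression is nondecreasing in $a$ and nonincreasing in $y$.

\begin{definition}[Heterogeneity]\rm
Let $\bmu=\frac1N\sum_{i\in J}\mu_i$, and choose densities $f_i=d\mu_i/d\bmu$
with $\sum_{i\in J}f_i=N$ everywhere. The heterogeneity of the database is
\[ K=\int g\,d\bmu,\qquad\text{where } g(u)=\max_{i\in J}|f_i(u)-1| . \]
\end{definition}

Identically distributed entries have $K=0$. We always have $K\le|W|$, and on
any domain $K$ is at most twice the number of different distributions.

\begin{lemma}\label{lem:mgf}
Let $I$ be a uniform $t$-subset of $J$ and $Z(u)=\sum_{i\in I}(f_i(u)-1)$. If
$\theta\ge0$ and $\theta g(u)\le1$, then
$\E\,e^{\theta|Z(u)|}\le2e^{\theta^2t\,g(u)}$.
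\end{lemma}
\begin{proof}
The numbers $z_i=f_i(u)-1$ have mean $0$ and mean square
$\frac1N\sum_i z_if_i(u)\le g(u)$. By (A1) it suffices to bound
$\E e^{\pm\theta Z(u)}$ for independent draws. Now use $e^z\le1+z+z^2$ for
$|z|\le1$. \qed
\end{proof}

\section{Subsampling}

We work with the sampling templates of \cite{BR25b}.

\begin{definition}[Symmetric Sampling]\rm
A template $\tau$ is a finite sequence of indices, and $d=d(\tau)$ is the number
of different indices in it. A sampling technique is a distribution on a finite
set of templates. It is \emph{symmetric} if it is invariant under permuting the
names $1,\dots,n$. Its rate is $\lambda=\Pr[j\in\tau]>0$, and $\E_+$ denotes
expectation given $j\in\tau$.
\end{definition}

All three standard techniques are symmetric if the sample is listed in random
order. Symmetry implies $\Pr[j\in\tau\mid d]=d/n$, hence $\E d=\lambda n$.

Let $Q_{\tau,u}$ be the distribution of the answer on template $\tau$ when entry
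$j$ is set to $u$. We omit $u$ if $j\notin\tau$. Put $P_u=\E\,Q_{\tau,u}$ and
$Q_u=\E_+Q_{\tau,u}$. Our goal is to determine the statistical privacy curve
$\Phi=\Delta_P$. Since $P_u=\lambda Q_u+(1-\lambda)Q_-$ for a distribution
$Q_-$ that does not depend on $u$,
\begin{equation}\label{eq:split}
 P_v-(1+x)P_w=\lambda(Q_v-Q_w)-xP_w .
\end{equation}

\begin{definition}[Curves for Hidden Samples]\rm
Let $\Psi_0=\Delta_Q$. For a symmetric technique with constant $d<n$ let
\[ \Psi_1=\frac1N\sum_{i\in J}\Delta_{Q^i},\qquad\text{where }
   Q^i_u=\E\,[\,Q_{\tau,u}\mid j\in\tau,\ i\notin\tau\,]. \]
For constant $d=n$ let $\Psi_1=\Psi_0$.
\end{definition}

In this notation the curve of \cite{BR25b} is
$\SPC=\E_+\Delta_{Q_{\tau,\cdot}}$. All three curves assume that $j$ has been
drawn. Beyond that, $\Psi_0$ discloses nothing, $\Psi_1$ one undrawn index and
$\SPC$ the whole template.

For constant $d<n$, draw $\tau$ given $j\in\tau$ and then a uniform index
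$i\notin\tau$. Then $i$ is uniform on $J$, and averaging $Q_{\tau,u}$ given $i$
yields $Q^i_u$. Hence convexity gives
\begin{equation}\label{eq:order}
 \Psi_0\le\Psi_1\le\SPC .
\end{equation}

For a finite measure $\kappa$ on $W$ let $|\kappa|$ be its total mass and
$R_\kappa=\int R_u\,\kappa(du)$.

\begin{lemma}\label{lem:swap}
For a symmetric technique and
$\kappa_\tau=\frac{\lambda}{d(\tau)}\sum_{i\notin\tau}\mu_i$ it holds that
\[ P_w=\lambda Q_w+\E_+Q_{\tau,\kappa_\tau}+\Pr[d=0]\,Q_\emptyset . \]
\end{lemma}
\begin{proof}
Given $j\in\tau$ and $i\notin\tau$, replace all occurrences of $j$ by $i$ to get
$\tau'$. This maps the pairs $(\tau,i)$ bijectively to the pairs $(\tau',i)$
with $j\notin\tau'$ and $i\in\tau'$. It preserves $d$ and the probability of the
template. By independence $Q_{\tau'}=Q_{\tau,\mu_i}$. Sum these equations with
weights $\Pr[\tau]/d(\tau)$. Every nonempty $\tau'$ without $j$ occurs
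$d(\tau')$ times, so it receives total weight $\Pr[\tau']$. \qed
\end{proof}

The upper bound of the next lemma, for $q=0$ and $|\kappa|=1-\lambda$, is the
usual consequence of advanced joint convexity \cite{BBG18}.

\begin{lemma}\label{lem:mix}
Let $x,q\ge0$ and $\kappa(\{u\})\ge q$ for all $u\in W$. Put $a=\lambda-qx$,
$b=\lambda-|\kappa|x$ and $y=(\lambda+|\kappa|)x$. Then for every kernel $R$
\[ b\,\Delta_R(y/b)\le\sup_{v,w,S}\
 \bigl[\lambda(R_v-R_w)-x(\lambda R_w+R_\kappa)\bigr](S)\le a\,\Delta_R(y/a). \]
\end{lemma}
\begin{proof}
Fix $S$ and write $r_u=R_u(S)$. Then
\[ |\kappa|r_*+q(r_v-r_*)\le R_\kappa(S)\le|\kappa|r^* . \]
By the first inequality and $r_w\ge r_*$, the bracket is at most
$a(r_v-r_*)-yr_*$. By the second, its supremum over $v,w$ is at least
$b(r^*-r_*)-yr_*$. Now apply \eqref{eq:persp}. \qed
\end{proof}

Lemma~\ref{lem:mix} does not apply to $Q$ directly, because $\kappa_\tau$
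depends on the template. For a large database this dependence is weak. Call
$\tau$ \emph{$\eta$-regular} if $d>0$ and $|\lambda n/d-1|\le\eta$.

\begin{lemma}\label{lem:two}
Consider a symmetric technique for which $\tau$ is $\eta$-regular with
probability at least $1-\beta$, both unconditionally and given $j\in\tau$. Let
$L\ge1$, $\gamma=\eta+4\sqrt{KL/n}<1$ and $\beta'=\beta+e^{-L}$. Then for all
$x\ge0$
\begin{equation}\label{eq:two}
 (\lambda-2x)\,\Psi_0\Bigl(\frac{(1+\gamma)x}{\lambda-2x}\Bigr)-x\beta'
 \ \le\ \Phi(x)\ \le\
 \lambda\,\Psi_0\Bigl(\frac{(1-\gamma)x}{\lambda}\Bigr)+x\beta' .
\end{equation}
\end{lemma}
\begin{proof}
Given $d$ and $j\in\tau$, the other indices of $\tau$ form a uniform
$(d-1)$-subset of $J$. Let $Z$ be the corresponding sum of
Lemma~\ref{lem:mgf}. The density of $\kappa_\tau$ with respect to $\bmu$ is
\[ \frac\lambda d\,(n-d-Z)=\frac{\lambda n}{d}-\lambda-\frac\lambda d\,Z . \]
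For regular $\tau$ it differs from $1-\lambda$ by at most $\eta+2|Z|/n$.

Put $s=\sqrt{KL/n}<1/4$ and $\omega=s+gL/(sn)$, so that $\int\omega\,d\bmu=2s$.
Lemma~\ref{lem:mgf} with $\theta=s/g(u)$ and the inequality
$z_+\le e^{\theta z}/(e\theta)$ give
\[ \E_+\bigl(|Z(u)|-n\omega(u)\bigr)_+\le\frac{2g(u)}{es}\,e^{-L}, \]
which is trivially true for $g(u)=0$ as well. Therefore
\begin{equation}\label{eq:excess}
 \E_+\int\bigl(2|Z|/n-2\omega\bigr)_+\,d\bmu
 \le\frac{4s}{eL}\,e^{-L}\le e^{-L}.
\end{equation}
If $K=0$, then $Z=0$ almost everywhere and we take $\omega=0$ instead.

Let $\kappa^\pm$ have the densities $(1-\lambda\pm(\eta+2\omega))_+$. These
measures do not depend on $\tau$. They satisfy
$1-\lambda-\gamma\le|\kappa^-|\le1$ and $|\kappa^+|=1-\lambda+\gamma\le2$. By
\eqref{eq:excess}, regular templates contribute at most $e^{-L}$ to the expected
mass of each of $(\kappa^--\kappa_\tau)_+$ and $(\kappa_\tau-\kappa^+)_+$.
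Irregular templates contribute at most $\beta$ to the first. For the second,
\[ \E_+\bigl[\,|\kappa_\tau|;\ \tau\text{ irregular}\,\bigr]+\Pr[d=0]
   =\E\,[\,1-d/n;\ \tau\text{ irregular}\,]\le\beta . \]
Hence Lemma~\ref{lem:swap} yields, for all $w$ and $S$,
\[ (\lambda Q_w+Q_{\kappa^-})(S)-\beta'\le P_w(S)
   \le(\lambda Q_w+Q_{\kappa^+})(S)+\beta' . \]
Insert this into \eqref{eq:split}, apply Lemma~\ref{lem:mix} with $q=0$ and use
the monotonicity of \eqref{eq:persp}. \qed
\end{proof}

\section{Privacy Amplification by Subsampling}

\subsection{Sampling without Replacement}

Let $1\le m<n$ and $\lambda=m/n$. In our notation \eqref{eq:old} reads
$\Phi(x)\le\lambda\,\SPC(x/\lambda)$.

\begin{theorem}\label{thm:main}
Let $p=\inf_{i\in J,\,u\in W}\mu_i(\{u\})\ge0$. For every query, every $x\ge0$
and $a=\lambda-(1-\lambda)px$, sampling without replacement satisfies
\[ \Phi(x)\ \le\ a\,\Psi_1(x/a)\ \le\ \lambda\,\Psi_1(x/\lambda)
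   \ \le\ \lambda\,\SPC(x/\lambda). \]
For uniformly distributed bits the first inequality is an equality for every
query. Conversely, for all queries and distributions
\[ \Phi(x)\ \ge\ (\lambda-x)\,
   \Psi_0\Bigl(\frac{(1+\lambda)x}{\lambda-x}\Bigr). \]
The same holds for every symmetric technique with constant $d=m$.
\end{theorem}
\begin{proof}
Here $\kappa_\tau=\frac1n\sum_{i\notin\tau}\mu_i$ is $1-\lambda$ times the
average of $\mu_i$ over the undrawn indices. Use the pair $(\tau,i)$ that led to
\eqref{eq:order} and condition on $i$ alone. Then Lemma~\ref{lem:swap} becomes
\[ P_w=\frac1N\sum_{i\in J}\bigl(\lambda Q^i_w+(1-\lambda)Q^i_{\mu_i}\bigr). \]
By Lemma~\ref{lem:mix} with $\kappa=(1-\lambda)\mu_i$ and $q=(1-\lambda)p$, the
$i$-th kernel in this sum has curve at most $a\Delta_{Q^i}(x/a)$. Convexity
gives the first inequality. The next two follow from \eqref{eq:persp} and
\eqref{eq:order}.

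For uniform bits all $Q^i$ equal $Q$, and
$Q_\kappa(S)=|\kappa|r_*+q(r^*-r_*)$. So neither step loses anything.

Finally, $\kappa_\tau\le\bmu$ implies $P_w\le\lambda Q_w+Q_{\bmu}$. The lower
bound follows from \eqref{eq:split} and Lemma~\ref{lem:mix} with
$\kappa=\bmu$. \qed
\end{proof}

The effective rate $a$ is a gain even for identically distributed entries. If
$p>0$, every query has $\delta=0$ once $x\ge\lambda/((1-\lambda)p)$. For
property queries on identically distributed entries this can already be read
off the formulas in \cite{BR25a}.

The larger gain comes from $\Psi_1$, as a simple query shows.

\begin{example}\label{ex:count}
Let $W=\{0,1\}$, let $n$ be odd and $m\le n/2$. Suppose that half of the entries
in $J$ are known to be $0$ and half to be $1$, and let $F$ count the ones. Given
the template, the answer reveals the critical entry. Hence $\SPC\equiv1$, and
\eqref{eq:old} gives $\delta=\lambda$ for every $\ee$.

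Under $Q^i_u$ the answer is $u+H$, where $H$ counts the ones among $m-1$ draws
from $N_0$ zeros and $N_1$ ones, with $\{N_0,N_1\}=\{N/2,N/2-1\}$. For large $m$
and $|t-m/2|\le m/4$,
\[ \frac{\Pr[H=t-1]}{\Pr[H=t]}=\frac{t}{m-t}\cdot\frac{N_0-m+1+t}{N_1+1-t}
   =1+O\Bigl(\frac{|t-m/2|+1}{m}\Bigr). \]
By the tail bound in (A1), $\Psi_1(y)=O(e^{-cmy^2})$ for $0\le y\le1$ and an
absolute constant $c>0$. So at $x=\lambda$ Theorem~\ref{thm:main} lowers
$\delta$ from $\lambda$ to $\lambda e^{-\Omega(m)}$. On a finite domain all
curves are continuous in the $\mu_i$. The gap therefore persists for
distributions with full support, as required in \cite{BR25b}.
\end{example}

For large databases the last disclosed index can be hidden as well, and the
resulting bound is tight for each query.

\begin{theorem}\label{thm:tight}
Let $L\ge1$ and $\gamma=4\sqrt{KL/n}<1$. For every query and every $x\ge0$,
sampling without replacement satisfies
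\[ (\lambda-2x)\,\Psi_0\Bigl(\frac{(1+\gamma)x}{\lambda-2x}\Bigr)-xe^{-L}
 \ \le\ \Phi(x)\ \le\
 \lambda\,\Psi_0\Bigl(\frac{(1-\gamma)x}{\lambda}\Bigr)+xe^{-L}. \]
\end{theorem}
\begin{proof}
Since $d=\lambda n$, Lemma~\ref{lem:two} applies with $\eta=\beta=0$. \qed
\end{proof}

Thus for $KL=o(n)$ and $x=o(\lambda)$ the true curve equals
$\lambda\Psi_0(x/\lambda)$, up to factors $1+o(1)$ in its argument and its value
and the term $xe^{-L}$. There is no restriction on the sampling rate. The range
$x=o(\lambda)$ is the one where $\ee$ is small already before amplification.

The additive term cannot simply be dropped. Without it, the database size has to
be replaced by a smaller number, which we can determine exactly.

\begin{theorem}\label{thm:exact}
Let $|W|=k\ge2$ and $n^*=\max\{m,\ n-(k-1)(m-1)\}$. For all queries,
distributions and $x\ge0$, sampling without replacement satisfies
\[ \Phi(x)\le\lambda\,\Psi_0(n^*x/m). \]
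For no choice of $n,m,k$ can $n^*$ be replaced by a larger number.
\end{theorem}
\begin{proof}
Define $\kappa(\{u\})=\frac1n\bigl(\sum_{i\in J}\mu_i(\{u\})-(m-1)\bigr)_+$.
Then $\kappa_\tau\ge\kappa$ for all $\tau$ containing $j$, and
$n(\lambda+|\kappa|)\ge m+(N-k(m-1))_+=n^*$. The bound follows from
\eqref{eq:split} and Lemmas~\ref{lem:swap} and~\ref{lem:mix}.

For optimality fix $v\ne w$. Let all entries in $J$ be known, $N_u$ of them with
value $u$. If $N\ge k(m-1)$, take $N_u=m-1$ for all $u\ne w$. Otherwise take all
$N_u\le m-1$. In both cases $\kappa$ vanishes outside $\{w\}$, and
$\lambda+|\kappa|=n^*/n$.

Call a sample \emph{$u$-full} if it contains $\min\{N_u,m-1\}+1$ copies of $u$.
If the critical entry is drawn with value $u$, the sample is $u$-full with some
probability $q_u>0$, and it is not full for any other value. If the critical
entry is not drawn, the sample can only be $w$-full.

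Fix $y>0$ and a sufficiently small $r>0$. Put $r_v=(1+y)r$ and $r_u=r$ for
$u\ne v$. Let $F$ answer $1$ with probability $r_u/q_u$ on $u$-full samples, and
$0$ in all other cases. Then $Q_u(\{1\})=r_u$, hence $\Psi_0(y)=0$. Whenever
$Q_{\tau,u}(\{1\})>0$ and $j\in\tau$, we have
$\kappa_\tau(\{u\})=\kappa(\{u\})$. So Lemma~\ref{lem:swap} gives
\[ P_w(\{1\})=rn^*/n,\qquad P_v(\{1\})=(1+ym/n^*)\,P_w(\{1\}). \]
For $n'>n^*$ and $x=ym/n'$ we get $\Phi(x)>0=\lambda\Psi_0(n'x/m)$. \qed
\end{proof}

In particular, for $k(m-1)\ge n-1$ the condition $\Psi_0(y)=0$ alone does not
improve the $\ee$ of pure privacy at all. By Theorem~\ref{thm:main}, disclosing
one undrawn index restores the full amplification.

\subsection{Poisson Sampling}

Now each entry is drawn independently with probability $\lambda$. A superscript
$(d)$ marks the curves of a technique conditioned on the value of $d$.

\begin{theorem}\label{thm:poisson}
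For every query and every $x\ge0$, Poisson sampling satisfies
\[ \Phi(x)\le\sum_{d=1}^n\binom nd\lambda^d(1-\lambda)^{n-d}\,
   \frac dn\,\Psi_1^{(d)}(nx/d). \]
If $L\ge1$ and $\gamma=4\sqrt{KL/n}+5\sqrt{L/(\lambda n)}<1$, it also satisfies
both bounds \eqref{eq:two} with $\beta'=3e^{-L}$.
\end{theorem}
\begin{proof}
Conditioning on $d$ preserves symmetry. Hence convexity and
Theorem~\ref{thm:main} give, for every symmetric technique,
\begin{equation}\label{eq:bysize}
 \Phi(x)\le\sum_{d\ge1}\Pr[d(\tau)=d]\ \frac dn\ \Psi_1^{(d)}(nx/d).
\end{equation}
The case $d=0$ contributes nothing, and for $d=n$ we have $P=Q$. This proves the
first claim.

For the second put $\eta=5\sqrt{L/(\lambda n)}<1$. An irregular template has
$|d-\lambda n|>\eta\lambda n/2$. By (A2) this event has probability at most
$2e^{-2L}$, and $\E d^2\le2(\lambda n)^2$. By the Cauchy--Schwarz inequality,
\[ \Pr[\tau\text{ irregular}\mid j\in\tau]
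   =\frac{\E[\,d;\ \tau\text{ irregular}\,]}{\lambda n}\le2e^{-L}. \]
Apply Lemma~\ref{lem:two} with $\beta=2e^{-L}$. \qed
\end{proof}

By \eqref{eq:order} the first bound implies \cite[Theorem~2]{BR25b}. The second
keeps the sample size hidden as well.

\subsection{Sampling with Replacement}

For $m$ independent uniform draws the rate is $\lambda=1-(1-1/n)^m$. The bound
in \cite[Theorem~3]{BR25b} requires a monotone query and an $F$-samplable
distribution, meaning that optimal distinguishing sets are half-lines. We need
neither, because Lemma~\ref{lem:swap} replaces all copies of the critical entry
by one and the same undrawn entry.

\begin{theorem}\label{thm:wr}
Let $m\le n$. For every query and every $x\ge0$, sampling with replacement
satisfies \eqref{eq:bysize}, and in particular
\[ \Phi(x)\le\lambda\,\SPC(nx/m). \]
The factor $n/m$ cannot be increased. With $L$ and $\gamma$ as in
Theorem~\ref{thm:poisson}, both bounds \eqref{eq:two} hold with
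$\beta'=3e^{-L}$.
\end{theorem}
\begin{proof}
Since $d\le m$, we have $\Psi_1^{(d)}(nx/d)\le\SPC^{(d)}(nx/m)$. The weight of
this term in \eqref{eq:bysize} is $\lambda\Pr[d(\tau)=d\mid j\in\tau]$, which
gives the displayed bound. The proof of \eqref{eq:two} in
Theorem~\ref{thm:poisson} used only symmetry and (A2), so it applies here too.

For optimality let the entries be uniform on $[0,1]$, and fix $v\in[0,1]$,
$y>0$ and a small $r>0$. The query answers $0$ if the sample contains a repeated
value. Otherwise it answers $1$ with probability $(1+y)r$ if the sample contains
$v$, and with probability $r$ if it does not. Then $\SPC(y)=0$. For $w\ne v$,
however, $P_w(\{1\})=r\Pr[d=m]>0$ and $P_v(\{1\})=(1+ym/n)P_w(\{1\})$. Thus
$\Phi(x)>0$ for all $x<ym/n$. \qed
\end{proof}

\section{Reduction to Identically Distributed Entries}

The curves $\Psi_0$ and $\Psi_1$ involve mixtures over many templates and may be
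hard to evaluate. For sampling without replacement at a small rate
$\lambda=m/n$ this can be avoided. A tilde marks quantities that belong to the
same query and technique when all entries in $J$ have distribution $\bmu$.

Throughout this section we assume
\begin{equation}\label{eq:ass}
 \mu_i\le M\bmu\ \ (i\in J),\qquad 2\le L\le m/M,\qquad
 \alpha:=11\,\lambda L\sqrt M\le1/4 ,
\end{equation}
and put $\zeta=\sqrt{ML/m}\le1$. Then $M\ge1$ and $\lambda\le\alpha/22$, and we
may take $g\le M$ everywhere.

For $t\le m$ and $\theta=L/(m\zeta)\le1/M$, Lemma~\ref{lem:mgf} gives
$\E e^{\theta|Z(u)|}\le2e^L$. With $|z|^L\le(L/(e\theta))^Le^{\theta|z|}$ and
$z_+\le e^{\theta z}/(e\theta)$ we obtain
\begin{equation}\label{eq:mom}
 \E|Z(u)|^L\le2(m\zeta)^L,\qquad
 \E\bigl(|Z(u)|-2m\zeta\bigr)_+\le m\zeta e^{-L}.
\end{equation}

Let $\pi$ be the distribution of the values $Y_1,\dots,Y_m$ of $m$ entries drawn
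from $J$ without replacement. Let $\rho$ be its density with respect to
$\tilde\pi=\bmu^m$, and let $\tE$ denote expectation under $\tilde\pi$.

\begin{lemma}\label{lem:density}
There is an event $B$ with $\tilde\pi(B)\le e^{-L}$ and $\pi(B)\le2e^{-L}$
outside of which $|\rho-1|\le\alpha$. Hence every measurable
$\phi:W^m\to[0,1]$ satisfies $|\E_\pi\phi-\tE\phi|\le\alpha\tE\phi+2e^{-L}$.
\end{lemma}
\begin{proof}
Let $\rho_t$ be the density of the first $t$ values, and $Z_t$ the sum of
$f_i-1$ over the first $t$ indices. Given these indices and values, $Y_{t+1}$
has density $1-Z_t/(N-t)$. Therefore
\[ \rho_{t+1}=\rho_t\,(1+h_t(Y_{t+1})),\qquad
   h_t(u)=-\frac{\E[Z_t(u)\mid Y_1,\dots,Y_t]}{N-t}. \]
The conditional expectation refers to drawing without replacement, and we put
$h_t=0$ where $\rho_t=0$. For $t<m$ we have $N-t\ge n/2$. So Jensen's inequality
and \eqref{eq:mom} give
\begin{equation}\label{eq:h}
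 \E_\pi|h_t(u)|^L\le2(2\lambda\zeta)^L,\qquad
 \E_\pi\bigl(|h_t(u)|-4\lambda\zeta\bigr)_+\le2\lambda\zeta e^{-L}.
\end{equation}

Under $\tilde\pi$ the sequence $\rho_t$ is a martingale with $\rho_0=1$. Let $T$
be the first time at which $|\rho_t-1|>\alpha$, and $T=m$ if there is none. On
$\{T>t\}$ we have $\rho_t^L\le2^{L-1}\rho_t$. The increments $D_t$ of the
stopped martingale thus satisfy
\[ \tE|D_t|^L\le2^{L-1}\int\E_\pi|h_t(u)|^L\,\bmu(du)\le(4\lambda\zeta)^L . \]
By (A3),
\[ \|\rho_T-1\|_L\le4\lambda\zeta\sqrt{Lm}=4\lambda L\sqrt M\le\alpha/e . \]
Let $B=\{|\rho_T-1|>\alpha\}$. Outside $B$ we have $T=m$ and
$|\rho-1|\le\alpha$. Markov's inequality gives $\tilde\pi(B)\le e^{-L}$, and by
optional stopping
\[ \pi(B)=\tE[\rho_T;B]\le\tilde\pi(B)+\alpha^{1-L}\,\tE|\rho_T-1|^L
   \le2e^{-L}. \]
The last claim follows by splitting both expectations along $B$. \qed
\end{proof}

\begin{theorem}\label{thm:iid}
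Assume \eqref{eq:ass}. For every query and every $x\ge0$, sampling without
replacement satisfies
\[ (1-\alpha)\,\tilde\Phi(x+\xi)-\beta\ \le\ \Phi(x)\ \le\
   (1+\alpha)\,\tilde\Phi(x-\xi)+\beta, \]
where $\xi=3\alpha(x+\vartheta\lambda)$, $\beta=(8\lambda M+2x)e^{-L}$ and
$\vartheta=1$. If $\bmu(\{u\})\ge1/M$ for all $u\in W$, the same holds with
$\vartheta=4\sqrt{ML/m}$.
\end{theorem}
\begin{proof}
Fix $S\subseteq A$, and evaluate all distributions of answers at $S$. Put
$U=\lambda(\sup_uQ_u-\inf_uQ_u)$ and $V=\inf_uP_u$, so that
$\Phi(x)=\sup_S(U-xV)$. We show
\begin{align}
 |V-\tilde V|&\le\alpha\tilde V+2e^{-L},\label{eq:V}\\
 |U-\tilde U|&\le\alpha\tilde U+2\alpha\vartheta\lambda\tilde V
               +8\lambda Me^{-L}.\label{eq:U}
\end{align}
With $z=2\alpha(x+\vartheta\lambda)$ these inequalities imply
\begin{align*}
 U-xV&\le(1+\alpha)\Bigl(\tilde U-\bigl(x-\tfrac{z}{1+\alpha}\bigr)\tilde V\Bigr)+\beta,\\
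 U-xV&\ge(1-\alpha)\Bigl(\tilde U-\bigl(x+\tfrac{z}{1-\alpha}\bigr)\tilde V\Bigr)-\beta .
\end{align*}
Since $z/(1-\alpha)\le\xi$ and $x-\xi>-1$, the theorem follows by taking the
supremum over $S$.

Let $\phi(y_1,\dots,y_m)$ be the probability of an answer in $S$ when these
values are listed in random order. Then $\phi$ is symmetric, $Q_-=\E_\pi\phi$
and $Q_u=\E_\pi\phi(Y',u)$, where $Y'=(Y_1,\dots,Y_{m-1})$. By
Lemma~\ref{lem:density},
\begin{equation}\label{eq:Q}
 |Q_u-\tilde Q_u|\le\alpha\tilde Q_u+2e^{-L}.
\end{equation}
The same holds for $Q_-$, and hence for $P_u$. This gives \eqref{eq:V} and
\[ |U-\tilde U|\le\alpha\tilde U+2\alpha\lambda\inf_u\tilde Q_u
   +4\lambda e^{-L}. \]
Since $\tilde Q_-=\tilde Q_{\bmu}$, we have $\inf_u\tilde Q_u\le\tilde V$. This
proves \eqref{eq:U} for $\vartheta=1$.

Now assume $\bmu(\{u\})\ge1/M$ for all $u$. We show that the main part of the
error in \eqref{eq:Q} does not depend on $u$, so that it cancels in $U$. Let
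\[ \ell_u=\frac{\#\{t:Y_t=u\}}{m\,\bmu(\{u\})}\in[0,M]. \]
Every symmetric function $G$ satisfies $\tE[G\ell_u]=\tE\,G(Y',u)$. Taking
$G=\phi\rho$ and $G=\phi$ and subtracting, we get
\begin{equation}\label{eq:cancel}
\begin{split}
 Q_u-\tilde Q_u={}&\tE[\phi(\rho-1)]+\tE[\phi(\rho-1)(\ell_u-1)]\\
 &-\E_\pi[\phi(Y',u)\,h_{m-1}(u)].
\end{split}
\end{equation}
Call the first term $c_0$. It does not depend on $u$.

Under $\tilde\pi$, the variable $m(\ell_u-1)$ is a sum of $m$ independent
centered terms whose absolute values and variances are at most $M$. So it obeys
the same exponential bound as $Z(u)$, and therefore \eqref{eq:mom}. Splitting
along $B$, the second term of \eqref{eq:cancel} has absolute value at most
\[ \alpha\,\tE\bigl[\phi\,|\ell_u-1|\bigr]+M\bigl(\pi(B)+\tilde\pi(B)\bigr)
   \le\alpha\zeta\,(2\tilde Q_-+e^{-L})+3Me^{-L}. \]
By \eqref{eq:h}, \eqref{eq:Q} and $\lambda\le\alpha/22$, the third term has
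absolute value at most
\[ 4\lambda\zeta Q_u+2\lambda\zeta e^{-L}\le\alpha\zeta\,(\tilde Q_u+e^{-L}). \]
Together,
$|Q_u-\tilde Q_u-c_0|\le\alpha\zeta(\tilde Q_u+2\tilde Q_-)+4Me^{-L}$ for all
$u$. Taking the supremum and the infimum over $u$ yields
\[ |U-\tilde U|\le\alpha\zeta\,\tilde U
   +\alpha\zeta\lambda\,\bigl(2\inf_u\tilde Q_u+4\tilde Q_-\bigr)
   +8\lambda Me^{-L}. \]
Since $\tilde Q_-\le\tilde V/(1-\lambda)\le\frac32\tilde V$, this is
\eqref{eq:U} with $\vartheta=4\zeta$. \qed
\end{proof}

Every bound for identically distributed entries, such as
\cite[Corollary~1]{BR25b} or the exact formulas of \cite{BR25a}, thus carries
over to heterogeneous entries. The condition $\bmu(\{u\})\ge1/M$ concerns the
average distribution only, and it implies $\mu_i\le M\bmu$. Under it, $\xi$ is
only a fraction $O(\alpha)$ of $x$ for all $x\ge\lambda\zeta$. In this sense an
adversary who knows \emph{all} other entries learns hardly more than one who
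faces independent entries with the same frequencies.

How small can the error be? Take $M=2$, $L=3\ln n$ and $x=0$, with $m$ and $n$
odd and subject to \eqref{eq:ass}. For Example~\ref{ex:count} put
$c_r=\binom{r}{r/2}2^{-r}$. The total variation between a unimodal distribution
on the integers and its unit shift is its largest point mass. Hence
\[ \tilde\Phi(0)=\lambda c_{m-1},\qquad
   \Phi(0)=\lambda c_{m-1}\frac{c_{n-m}}{c_{n-1}}
   \ge\Bigl(1+\frac{m-1}{2n}\Bigr)\tilde\Phi(0), \]
where we used $c_{r-2}/c_r=r/(r-1)$. The difference is
$\Omega(\lambda^2/\sqrt m)$, while Theorem~\ref{thm:iid} bounds it by
$O(\lambda^2\ln^{3/2}n/\sqrt m)$.

For the case $\vartheta=1$, add a value $v$ that no entry in $J$ takes. Let $C$
be the set of counts that are more likely for $m-1$ draws from $J$ than for
$m-1$ uniform bits. If the sample contains $v$, the query reports whether the
count of ones lies in $C$. Otherwise it reports the same for $m-1$ fresh uniform
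bits. Then $\tilde\Phi(0)=0$, and $\Phi(0)$ is $\lambda$ times the total
variation between the hypergeometric and the binomial count. That distance is
$\Theta(m/n)$ for $m\ge5$ \cite{Ehm91}. So the difference is
$\Omega(\lambda^2)$, while Theorem~\ref{thm:iid} gives $O(\lambda^2\ln n)$.

\section{Conclusion}

Amplification of statistical privacy does not require disclosing the sample. One
undrawn index always suffices. For large databases and small $\ee$, the curve of
the completely hidden sample determines the privacy of every query under all
three sampling techniques. For sampling without replacement at small rates,
essentially only the average distribution of the entries matters.

The reduction of Section~5 needs $\lambda L\sqrt M$ to be small, and we have not
optimized its constants. A natural next question is whether the random
partitions used for composition in \cite{BR26} can be kept hidden in the same
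way, in particular for adaptive queries.

\appendix
\section{Probabilistic Inequalities}

\begin{description}
\item[(A1)] \cite{Hoe63} Let $Z$ and $Z'$ be the sums of $t$ uniform draws from
a finite list of reals, without and with replacement respectively. Then
$\E\psi(Z)\le\E\psi(Z')$ for every continuous convex $\psi$. For values in
$[0,1]$, $\Pr[|Z-\E Z|\ge z]\le2e^{-2z^2/t}$ for all $z\ge0$.

\item[(A2)] \cite{DR98} Let $d$ be a sum of negatively associated indicator
variables. Examples are independent indicators, and the indicators of the
nonempty bins when balls are thrown independently. Then
$\mathrm{Var}(d)\le\E d$ and $\Pr[|d-\E d|>\eta\,\E d]\le2e^{-\eta^2\E d/3}$ for
$0\le\eta\le1$.

\item[(A3)] \cite{Rio09} For martingale differences $D_t$ and real $L\ge2$,
$\|\sum_tD_t\|_L^2\le(L-1)\sum_t\|D_t\|_L^2$, where
$\|X\|_L=(\E|X|^L)^{1/L}$.
\end{description}

\end{document}
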